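# Quantified Linear Programs with Polyhedral Uncertainty Set: A Dichotomy for the Reduction to a Box

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hartisch, Ederer, Lorenz and Wolf showed that linear constraints on the universal variables of a quantified integer program can be removed in polynomial time. We determine how far this extends to bounded continuous variables. Call a matrix *tame* if, after merging parallel columns, each connected block has rank at most two or can be scaled to a $\{0,\pm1\}$-matrix with at most two nonzeros per row. If the universal constraint matrix is tame, we give a polynomial-time reduction to box uncertainty that uses no integer variables.

Now fix any other rational matrix, and allow its columns and zero columns to be repeated in any order. We prove that the resulting programs are coNEXP-complete, so they admit no such reduction unless EXP = NEXP. Unconditionally, an exact discretization of these programs can require a doubly exponentially fine grid.

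## 1 Introduction

A quantified program is a game on a system of linear inequalities. An existential player ("he") and a universal player ("she") set the variables in a given order, and he wins if the system holds at the end. In the basic model her variables range over a box. Applications often give her constraints of her own, such as budgets.

For integer variables these constraints cost little. Hartisch, Ederer, Lorenz and Wolf [4] let the existential player detect a violation with binary indicator variables, and so obtain a polynomial-time reduction to the box model. A reduction of this kind would be useful for continuous variables too, since the box model is then equivalent to a linear program over the corners of the box.

We classify the constraint patterns that permit it. A pattern is a rational matrix $P$. Each universal variable enters her constraints through a column of $P$ or not at all, and the variables may be played in any order. Matrices that are not tame are called *wild*. We prove the following.

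- One polynomial-time reduction handles all tame matrices, of any size (Theorem 1).
- For every fixed wild pattern the problem is coNEXP-complete (Theorem 2). Unless EXP = NEXP, the reduction therefore extends to no further pattern (Corollary 1).
- For tame matrices, a grid whose mesh has polynomially many bits is exact. For every wild pattern, some instances need exponentially many bits (Lemmas 2 and 3, Theorem 3).
- For an integer pattern, the 0/1 scenarios are exact for all instances with integer universal right-hand side if and only if the pattern is tame and totally unimodular (Theorem 4).

The last two results need no complexity assumption. For budget constraints the criterion is simple: a pattern is wild exactly if some budget is cut into three or more parts by the others.

## 2 Previous and Related Work

Quantified linear programs are due to Subramani [13]. Their polyhedral structure and their deterministic equivalent of exponential size are studied in [6, 7]. Polyhedral uncertainty sets for quantified integer programs were introduced in [4], where the problem is shown to remain PSPACE-complete. Section 4 reuses the relaxation and penalty of that paper.

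Goerigk, Lendl and Wulf [3] prove hardness results up to PSPACE for discrete multistage problems with budgeted uncertainty. Poss, Kurtz, Goerigk and Henke [9] classify static and two-stage robust problems. In particular, the continuous two-stage problem over a decision-independent polyhedron is coNP-complete. We know of no earlier classification of the multistage continuous problem by its universal constraint matrix.

Several of our tools are borrowed. Rounding with a common random threshold appears in [1], half-integrality for two-variable inequalities in [5], and the octagon terminology in [8]. We also use the three-variable calculus of relations [14], the storage of a word in one real number [11], and repeated squaring by means of a universal quantifier [2].

**Definition 1 (Quantified Linear Program).** Let $x=(x^0,\dots,x^n)$ consist of possibly empty blocks of real variables ranging over a bounded rational box $X$. For rational data, the problem of minimizing the worst case of $c^\top x+h^\top\xi$ subject to
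$$\exists x^0\ \forall \xi_1\in[0,1]\ \exists x^1\cdots\forall\xi_n\in[0,1]\ \exists x^n:\quad Ax+G\xi\le b$$
is a *quantified linear program* (QLP).

Other intervals for the universal variables are handled by an affine substitution.

## 3 A Classification with Regard to the Uncertainty Set

**Definition 2 (QLP with Polyhedral Uncertainty Set).** A $\mathrm{QLP}^{PU}$ is a QLP together with a nonempty rational polytope
$$\Xi=\{\xi\in[0,1]^n: A^\forall\xi\le b^\forall\}$$
of *scenarios*. As in [4], a universal move is legal if the moves made so far extend to a scenario. For a positive integer $D$, put $\Xi_D=\Xi\cap\frac1D\mathbb Z^n$.

**Definition 3 (Strategy and Value).** A *strategy* on $T\subseteq\Xi$ is a map $x:T\to X$ such that $x^t(\xi)$ depends only on $\xi_1,\dots,\xi_t$. It is *winning* if $Ax(\xi)+G\xi\le b$ on $T$. Its value is the supremum of the objective over $T$. The infimum of the values of winning strategies is $\operatorname{val}(T)$, which is $+\infty$ if there is none. The optimal value of the program is $\operatorname{val}(\Xi)$.

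**Definition 4 (Tame and Wild Matrices).** Given a rational matrix, delete its zero rows and columns, and keep one column from each class of parallel columns. Join a row and a column if their common entry is nonzero. The connected components are the *blocks*. A block is

- *planar* if its rank is at most two;
- *octagonal* if its rows and columns can be multiplied by nonzero rationals so that all entries lie in $\{0,\pm1\}$, with at most two nonzeros per row.

The matrix is *tame* if every block is planar or octagonal, and *wild* otherwise.

Tameness can be tested in polynomial time. The octagonal scaling, if it exists, is found by propagating scale factors along a spanning tree of the block.

**Definition 5 (Pattern).** For a matrix $P$, the class $\mathrm{QLP}^{PU}(P)$ consists of the instances in which every column of $A^\forall$ is zero or a column of $P$.

If $P$ is tame, so are all these matrices $A^\forall$. We begin with a fact about arbitrary instances.

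**Lemma 1.** *There is a polynomial $\pi$ such that the following holds for every $\mathrm{QLP}^{PU}$ of encoding length $\sigma$. Some finite nonempty $T\subseteq\Xi$ has $\operatorname{val}(T)=\operatorname{val}(\Xi)$. If this value is finite, a strategy on $\Xi$ attains it, and it is rational with denominator at most $2^{2^{\pi(\sigma)}}$. Deciding whether $\operatorname{val}(\Xi)\le v$, or whether a winning strategy exists, is in coNEXP.*

*Proof.* Let $\nu\ge1$ bound the number of existential variables. Fix $v\in\mathbb R$, and call $T$ *solvable* if it has a winning strategy of value at most $v$. Strategies form a product of compact boxes, and each scenario imposes a closed condition. Hence $\Xi$ is solvable if all its finite subsets are.

Let $T$ be a minimal unsolvable finite set, viewed as a tree of prefixes. Consider a prefix $u$ whose children carry the scenario sets $T_1,\dots,T_k$, and let $T_0$ be the rest of $T$. The conditions for $T_0,\dots,T_k$ share only the at most $\nu$ decisions made along $u$. Projecting onto these decisions gives $k+1$ convex sets with empty intersection. By Helly's theorem, at most $\nu+1$ of them already have empty intersection. Minimality yields $k\le\nu+1$.

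Now take a tree $\tau$ with all leaves at depth $n$ and at most $\nu+1$ children per node. The edge labelings $\zeta$ for which every root-leaf path spells a scenario form a polytope $Z_\tau$. Let $\mathrm{LP}(\tau,\zeta)$ be the optimum of the linear program that has a decision block at each node, imposes the constraints at each leaf, and minimizes the largest leaf objective. If $T_\zeta$ is the set of spelled scenarios, then
$$\mathrm{LP}(\tau,\zeta)\le\operatorname{val}(T_\zeta)\le\operatorname{val}(\Xi).$$
The first inequality is an equality for prefix trees. By the preceding paragraphs, $\operatorname{val}(\Xi)=\sup_{\tau,\zeta}\mathrm{LP}(\tau,\zeta)$.

Since $\zeta$ enters only the right-hand side, $\mathrm{LP}(\tau,\cdot)$ is convex with values in $\mathbb R\cup\{+\infty\}$. There are finitely many trees, so the supremum is attained at a vertex of some $Z_\tau$. The tree has size $2^{\mathrm{poly}(\sigma)}$. The vertex and a finite optimum therefore have encoding length $2^{\mathrm{poly}(\sigma)}$ [10, Chap. 10]. Guessing $(\tau,\zeta)$ and solving the linear program certifies $\operatorname{val}(\Xi)>v$, or infeasibility, in exponential time. Attainment follows from the compactness argument with $v=\operatorname{val}(\Xi)$. ∎

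## 4 The Polynomial-Time Reduction for Tame Matrices

We first replace $\Xi$ by a grid. This requires rounding each move without knowledge of the later ones.

**Definition 6 (Rounding).** A *$D$-rounding* assigns to each $\xi\in\Xi$ a random $\hat\xi\in\Xi_D$ with $\mathbb E\hat\xi=\xi$, such that for every $t$ the distribution of $(\hat\xi_1,\dots,\hat\xi_t)$ depends only on $(\xi_1,\dots,\xi_t)$.

**Lemma 2.** *If a $D$-rounding exists, every winning strategy on $\Xi_D$ yields a winning strategy on $\Xi$ with the same $x^0$ and no larger value. In particular, $\operatorname{val}(\Xi_D)=\operatorname{val}(\Xi)$.*

*Proof.* Given $\hat x$, put $x(\xi)=\mathbb E\hat x(\hat\xi)$. This is a strategy by the last condition of Definition 6. Taking expectations preserves the constraints and any upper bound on the objective. ∎

A box has a 1-rounding, obtained by rounding the coordinates independently. This recovers the known fact that a QLP is a linear program of exponential size, and thus solvable in exponential time.

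**Lemma 3.** *If $A^\forall$ is tame, one can compute in polynomial time an integer $D$, written in binary, for which a $D$-rounding exists.*

*Proof.* Variables with zero columns are rounded independently to 0 or 1. The variables belonging to different blocks are also rounded independently, and the denominators are multiplied. So it suffices to treat one block.

*Octagonal blocks.* After scaling, the constraints have the form $\pm Y_j\pm Y_{j'}\le d$ or $\pm Y_j\le d$, with integer $d$. Here $Y_j=\sum_{t\in J_j}\beta_t\xi_t$, the sets $J_j$ partition the variables, and the $\beta_t$ are nonzero integers. Draw one $\omega$ uniformly from $[0,1)$ and put
$$\rho(y)=\tfrac12\big(\lfloor y+\omega\rfloor-\lfloor -y+\omega\rfloor\big).\tag{1}$$
This function is odd and nondecreasing, commutes with integer shifts, and has mean $y$. For $t\in J_j$ define
$$s_t=\sum_{i\in J_j,\ i<t}\beta_i\xi_i,\qquad \hat\xi_t=\frac{\rho(s_t+\beta_t\xi_t)-\rho(s_t)}{\beta_t}.$$
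Then $\hat\xi_t\in[0,1]$ has mean $\xi_t$ and uses no later move. The sums telescope to $\hat Y_j=\rho(Y_j)$. The listed properties of $\rho$ preserve all constraints. We take $D=2\prod_t|\beta_t|$.

*Planar blocks.* Write the constraints as $C\sum_t\xi_ta_t\le d$, with $C,d$ integer and $a_t\in\mathbb Z^2\setminus\{0\}$. Let $\Theta$ consist of the rows of $C$ and the quarter-turns $a_t^\perp$. Let $\Delta$ be the product of all nonzero $|\det(\theta,\theta')|$ with $\theta,\theta'\in\Theta$. Every nonzero $\langle\theta,a_t\rangle$ divides $\Delta$.

Call an affine function on $\mathbb R^2$ *$q$-simple* if it is constant or a real multiple of $\langle\theta,r\rangle-\kappa$, with $\theta\in\Theta$ and $\kappa\in\frac1q\mathbb Z$. Put
$$K_q(r)=\{r':\lfloor q\langle\theta,r\rangle\rfloor\le q\langle\theta,r'\rangle\le\lceil q\langle\theta,r\rangle\rceil\text{ for all }\theta\in\Theta\}.$$
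A $q$-simple function that is nonnegative at $r$ is nonnegative on $K_q(r)$.

Let $q_t=\Delta^{n-t}$, $r_t=\sum_{i\le t}\xi_ia_i$ and $\hat r_t=\sum_{i\le t}\hat\xi_ia_i$. Starting from $\hat r_0=r_0=0$, we maintain
$$\hat r_t\in K_{q_t}(r_t),\qquad \mathbb E\hat\xi_t=\xi_t,\qquad \hat\xi_t\in[0,1]\cap\Delta^{-(n+t)}\mathbb Z.$$
For step $t$, consider the following conditions on $(r,\lambda)$:
$$0\le\lambda\le1,\qquad r+\lambda a_t\in K_{q_t}(r_t).\tag{2}$$
They consist of $q_t$-simple inequalities in $r$ alone and of lower and upper bounds on $\lambda$. Each bound is $0$, $1$, or of the form
$$f_{\theta,\kappa}(r)=\frac{\kappa-\langle\theta,r\rangle}{\langle\theta,a_t\rangle},\qquad\kappa\in\tfrac1{q_t}\mathbb Z.$$

The difference of any two bounds is $q_{t-1}$-simple. This is clear if one of them is $0$ or $1$. If $\theta,\theta'$ are parallel, $f_{\theta,\kappa}-f_{\theta',\kappa'}$ is constant. Otherwise its linear part vanishes on $a_t$ and is thus a multiple of $a_t^\perp$. The difference also vanishes at the solution of $\langle\theta,r\rangle=\kappa$, $\langle\theta',r\rangle=\kappa'$, which lies in $\frac1{q_{t-1}}\mathbb Z^2$ by Cramer's rule. This proves the assertion.

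Let $f^-$ be a largest lower bound and $f^+$ a smallest upper bound at $r_{t-1}$, with ties broken by a fixed rule. As $(r_{t-1},\xi_t)$ satisfies (2), we can write
$$\xi_t=(1-p)f^-(r_{t-1})+pf^+(r_{t-1}),\qquad p\in[0,1].$$
Throughout $K_{q_{t-1}}(r_{t-1})$, the bound $f^-$ stays largest, $f^+$ stays smallest, $f^-\le f^+$, and the inequalities in $r$ alone hold.

Set $\hat\xi_t=f^+(\hat r_{t-1})$ with probability $p$, and $\hat\xi_t=f^-(\hat r_{t-1})$ otherwise, using fresh randomness. Then $(\hat r_{t-1},\hat\xi_t)$ satisfies (2). The mean is $\xi_t$ because $f^\pm$ are affine. The bound on the denominator grows by a factor $\Delta$, and no later move is used. Finally, $\hat r_n\in K_1(r_n)$ gives $C\hat r_n\le d$. We take $D=\Delta^{2n}$. ∎

The transformation now follows [4]. Let $J$ be minimal with $2^J>D$. Replace each $\xi_t$ by universal variables $\eta_{t,0},\dots,\eta_{t,J-1}\in[0,1]$, and write $\xi_t(\eta)=D^{-1}\sum_j2^j\eta_{t,j}\in[0,2]$.

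Take a polynomial-size Boolean circuit that outputs $p=1$ on a binary $\eta$ exactly if $\xi(\eta)\notin\Xi$. Represent its wires by continuous existential variables in $[0,1]$, placed in the last block. A NOT gate becomes $w=1-w'$. An AND gate becomes $w\le w'$, $w\le w''$, $w\ge w'+w''-1$. On binary inputs these constraints force the correct values. Replace the system and the objective by
$$Ax+G\xi(\eta)-Mp\le b,\qquad c^\top x+h^\top\xi(\eta)-\tilde Mp.\tag{3}$$
The vector $M\ge0$ bounds the row violations on $X\times[0,2]^n$, and $\tilde M$ exceeds the variation of the objective on that box.

**Theorem 1.** *A $\mathrm{QLP}^{PU}$ with tame $A^\forall$ can be transformed in polynomial time into a QLP with the following property. For every $v$, a first-stage decision extends to a winning strategy of value at most $v$ in one program if and only if it does so in the other.*

*Proof.* By Lemmas 2 and 3 we may restrict the given program to $\Xi_D\ne\emptyset$, and program (3) to binary $\eta$. The binary $\eta$ with $p=0$ correspond bijectively to $\Xi_D$, prefix by prefix, and the two programs agree on them. For $p=1$, all decisions in $X$ are feasible and the objective is lower than in any play with $p=0$. So strategies transfer by restriction in one direction and by arbitrary extension in the other. ∎

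## 5 The Lower Bounds for Wild Matrices

Fix a wild matrix $P$. We use only the columns of one block that is neither planar nor octagonal, and give all rows outside it the right-hand side 0. We may thus assume that $P$ is this block. Let $V$ be its column space, so $\dim V\ge3$. Let $f_h$ be the linear form on $V$ that returns the entry in row $h$.

The universal player can be thought of as moving a point of $V$ along the columns. We first describe which positions she can be made to certify. We then show that these tests simulate exponential-time computations, and finally express them as a $\mathrm{QLP}^{PU}$.

**Slide programs.** We choose a rational $d>0$ such that each set
$$F_h=\{r\in V: r\le d,\ f_h(r)=d_h\}$$
contains a neighborhood, within the hyperplane $f_h=d_h$, of a rational point $r^h$. To do so, write $f_h=\langle g_h,\cdot\rangle$ with $g_h\in V$, and keep one row from each class of positive multiples. Take a rational $r^h\in V$ close to $g_h/\|g_h\|$ and set $d_h=f_h(r^h)$. By the Cauchy–Schwarz inequality, all other kept rows are strict at $r^h$. The remaining rows get the proportional right-hand sides.

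**Definition 7 (Slide Program).** A *slide program* is a sequence of gates computing sets $S_1,\dots,S_s\subseteq V$. Each $S_i$ is one of the following, with $j,k<i$:

- a *leaf* $F_h$;
- a union $S_j\cup S_k$ or an intersection $S_j\cap S_k$;
- a *slide* $S_j-\Lambda_ia^{(i)}$, where $a^{(i)}$ is a column of $P$ and $\Lambda_i$ is a compact rational interval, possibly a point.

A subspace $U\subseteq V$ is *definable* if some program computes a subset of $U$ that contains a neighborhood of 0 in $U$. A nonzero rational linear form is definable if its kernel is.

Slides realize all rational translations of $V$. Hence each $f_h$ is definable, through $F_h-r^h$. Definable subspaces are closed under intersection and under adding the line spanned by a column. So $\{0\}=\bigcap_h\ker f_h$ is definable, and with it the span of any set of columns.

**Every wild matrix can multiply.** A *gain triple* consists of linearly independent rational multiples $e_1,e_2,e_3$ of columns such that, in their span with coordinates $r_1,r_2,r_3$, the planes
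$$r_1=r_2,\qquad r_2=r_3,\qquad r_2=\mu r_1\tag{4}$$
are definable for some rational $\mu$ with $|\mu|>1$.

**Lemma 4.** *$P$ has a gain triple.*

*Proof.* Suppose it has none. We show that $P$ is octagonal, a contradiction.

*Step 1: no definable form is nonzero on three independent columns.* Otherwise, scale these columns so that the plane $\Pi$ given by $r_1+r_2+r_3=0$ in their span is definable. Intersecting $\Pi$ with $\operatorname{span}(e_1,e_2)$ and adding $\mathbb Re_3$ gives $r_1+r_2=0$. In the same way we get $r_2+r_3=0$. Intersecting these two planes and adding $\mathbb Re_2$ gives $r_1=r_3$. Intersecting this with $\Pi$ and adding $\mathbb Re_3$ gives $r_2=-2r_1$. After replacing $e_2$ by $-e_2$ we have (4) with $\mu=2$.

*Step 2: all coordinates are linked.* Fix a basis $e_1,\dots,e_m$ of $V$ consisting of columns, with coordinates $r_1,\dots,r_m$. Supports of forms and vectors refer to this basis. Write $i\sim j$ if $i=j$ or some definable form has support $\{i,j\}$. This relation is transitive: for distinct $i\sim j\sim k$, intersect the two kernels and add $\mathbb Re_j$.

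By Step 1, the support of each $f_h$ has at most two elements, so it lies in one class. The support of each column $a$ also lies in one class. Indeed, if $a_i,a_j\neq0$ with $i\ne j$, then $a$ and the $e_k$ with $k\ne i,j$ span the hyperplane $a_jr_i=a_ir_j$. A nonzero entry $f_h(a)$ of $P$ forces the two supports to meet. Since $P$ is connected, there is only one class.

*Step 3: the rows.* Scale the basis so that all hyperplanes $r_j=r_1$ are definable. Then so are all hyperplanes $r_i=r_j$. Suppose $r_j=\mu r_i$ were definable with $|\mu|\notin\{0,1\}$. Swapping $i$ and $j$ if necessary, and using any third index, we would obtain a gain triple. Hence every definable form is a multiple of some $r_i$ or $r_i\pm r_j$. If the basis contains all columns, $P$ is octagonal.

*Step 4: the remaining columns.* A column $a$ outside the basis has at least two nonzero coordinates, as no two columns are parallel. Suppose $a_i\ne a_j$. Then $r_i-r_j$ is nonzero on $e_i,e_j,a$, so by Step 1 the support of $a$ is $\{i,j\}$. For a third index $k$ we have $a_k=0\ne a_i$, and the same argument makes the support $\{i,k\}$. This is impossible.

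So there is only one such column, and after scaling it is $a=e_1+\dots+e_m$. Step 1 now excludes the forms $r_i+r_j$. Each of the forms $r_i$ and $r_i-r_j$ is nonzero on exactly two columns, with values $\pm1$. Again $P$ is octagonal. ∎

**Simulating a computation.** A gain triple provides no way of adding two variables. We therefore store an entire computation in one number and only read from it.

**Lemma 5.** *Deciding whether $0\in S_s$ is NEXP-hard, even for slide programs whose intervals come from a fixed finite set depending on $P$.*

*Proof.* Let $I=[-1,1]$. Scale a gain triple by a small common factor. Then programs of constant size compute the cube $W=Ie_1+Ie_2+Ie_3$ and its exact intersections with the planes (4). For $S\subseteq W$ put
$$\exists_iS=(S+[-2,2]e_i)\cap W,$$
and let $E_{ij}=\{r\in W:r_i=r_j\}$. We have $E_{12}$, $E_{23}$ and $E_{13}=\exists_2(E_{12}\cap E_{23})$.

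Represent a relation $R\subseteq I^2$ by $[R]=\{r\in W:(r_1,r_2)\in R\}$. Unions and intersections take one gate. The composition $R;R'$, meaning first $R$ and then $R'$, takes constantly many:
$$[R;R']=\exists_3\big(\exists_2([R]\cap E_{23})\cap\exists_1([R']\cap E_{13})\big).$$
So a $t$-th power takes $O(\log t)$ gates. As partial maps of $I$, multiplication by $\mu$ is available from (4), and addition of a rational constant $\kappa$ from $(E_{12}+\kappa e_2)\cap W$. A set $Z\subseteq I$ is represented by $Z\times I$. Composition then computes preimages.

Fix a NEXP-complete language. The Cook–Levin tableau construction [12, proof of Theorem 7.37], applied with an exponential time bound, gives a finite alphabet $\Sigma$ and a set of legal $2\times3$ windows with the following property. For a suitable $N=2^{\mathrm{poly}(|w|)}\ge|w|+4$, a word $w$ is in the language exactly if some $N\times N$ table over $\Sigma$ satisfies:

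1. the first row is $\#\,q_0\,w\,\square\cdots\square\,\#$;
2. all windows are legal;
3. some entry is the accepting state.

Identify $\Sigma$ with $\{0,\dots,|\Sigma|-1\}$, and fix an even power $\beta\ge3|\Sigma|$ of $\mu$. The map $z\mapsto\beta(z-3a/\beta)$ sends
$$I_a=\big[(3a-1)/\beta,\ (3a+1)/\beta\big]\subseteq I$$
onto $I$. These intervals are disjoint. So the union of these maps over $a\in\Sigma$ is a partial function $\psi$. Both $\psi$ and the domains $I_a$ have programs of constant size.

Say that $z$ has symbol $a$ at position $t\ge0$ if $z\in\psi^{-t}(I_a)$. A number has at most one symbol at each position. Since every branch of $\psi$ is onto $I$, every finite word is the initial symbol sequence of some number.

For $Z\subseteq I$ let $\mathrm{All}_{t,k}Z=\bigcap_{i=0}^{k-1}\psi^{-it}(Z)$, and define $\mathrm{Some}_{t,k}Z$ with a union instead. The identities
$$\mathrm{All}_{t,2k}Z=\mathrm{All}_{t,k}Z\cap\psi^{-tk}(\mathrm{All}_{t,k}Z),\qquad \mathrm{All}_{t,k+1}Z=Z\cap\psi^{-t}(\mathrm{All}_{t,k}Z)$$
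and their analogues compute both sets with $\mathrm{poly}(\log t,\log k)$ further gates.

Read entry $(i,j)$ of the table, counted from 0, at position $iN+j$. Let $Z_{\rm win}$ be the set of numbers whose symbols at positions $0,1,2,N,N+1,N+2$ form a legal window.

- Condition 1 is an intersection of $|w|+3$ single-position tests with $\psi^{-(|w|+2)}(\mathrm{All}_{1,N-|w|-3}I_\square)$.
- Condition 2 is $\mathrm{All}_{N,N-1}\mathrm{All}_{1,N-2}Z_{\rm win}$. It also ensures that all $N^2$ symbols exist.
- Condition 3 is $\mathrm{Some}_{1,N^2}I_{\rm accept}$.

The intersection $Z$ of these three sets is nonempty exactly if $w$ is in the language. This is equivalent to $0\in\exists_1[Z\times I]$. ∎

**From slide programs to quantified programs.** Take a program with $s$ gates and intervals from a fixed finite set. Multiplying $d$ and all intervals by a positive integer only scales the sets $S_i$. So we assume that $d$ is integer and that all endpoints are integers in $[-L,L]$, for a constant $L$.

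The universal variables are introduced for the gates $s,s-1,\dots,1$, in this order.

- A union or intersection gate $i$ gets a *selector* $\gamma_i$ with zero column. Selectors of intersection gates are called *coins*.
- A slide gate $i$ gets $2L$ variables with column $a^{(i)}$. We write $\lambda_i$ for their sum minus $L$.

Binary selectors determine a path from gate $s$ to a leaf. A Boolean circuit of size $O(s)$ computes from them which gates lie on this path. Its wires are further universal variables with zero columns, played last. The universal constraints are
$$\sum_i\lambda_ia^{(i)}\le d.\tag{5}$$
This system has pattern $P$. It has a 0/1 solution, with all $\lambda_i=0$.

A *clause* is a nonempty set of functions, each of them some $\xi_t$, some $1-\xi_t$, or the slack of a row of (5). All these functions are nonnegative on $\Xi$. A clause *holds* if one of its functions is zero. We use $O(s)$ clauses to express the following.

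- All selectors and wires are binary, and the wires are correct.
- If a slide gate is on the path and $\Lambda_i=[l,u]$, its first $L+l$ variables are 1 and its last $L-u$ variables are 0. If it is off the path, the same holds with $l=u=0$.
- If a leaf $F_h$ is on the path, row $h$ of (5) is tight.

Call a scenario *valid* if all clauses hold. Call a finite nonempty set of valid scenarios *fair* if each of its prefixes that ends just before a coin is continued within the set by both 0 and 1.

**Lemma 6.** *A fair set exists if and only if $0\in S_s$. In every scenario of a fair set, each gate $i$ on the path satisfies*
$$r^{(i)}:=\sum_{j>i}\lambda_ja^{(j)}\in S_i.\tag{6}$$

*Proof.* We prove (6) by induction on $i$. Gates off the path contribute nothing to the sums. At a leaf, $r^{(i)}$ is therefore the left-hand side of (5), and the leaf clause gives (6). At a union or slide gate, apply the hypothesis to the next gate on the path.

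At an intersection gate, fairness provides two scenarios that agree with the given one before $\gamma_i$ and select different inputs. Both have gate $i$ on their path and the same $r^{(i)}$. So $r^{(i)}$ lies in both inputs. This proves (6), and $i=s$ gives $0\in S_s$.

Conversely, let $0\in S_s$. She can maintain (6) along the path for every outcome of the coins, by choosing a suitable input at each union and a suitable $\lambda_i$ at each slide. Off the path she sets union selectors and all $\lambda_i$ to 0. At the end she sets the wires correctly. The resulting scenarios, one for each outcome of the coins, form a fair set. ∎

The existential player enforces fairness by betting. Just before each coin $\gamma_i$ he chooses $y_i\in[-1,1]$. In the last block he chooses $z_i\in[-1,1]$ for each coin and $q_C\in[0,1]$ for each clause $C$, subject to
$$z_i\ge y_i-2(1-\gamma_i),\qquad z_i\ge-y_i-2\gamma_i,\qquad q_C\le g(\xi)\quad(g\in C).\tag{7}$$
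He minimizes $\Phi=\sum_iz_i-\sum_Cq_C$. We call this the *betting instance*.

**Lemma 7.** *The betting instance has $\operatorname{val}(\Xi)\le0$. For finite nonempty $T\subseteq\Xi$, we have $\operatorname{val}(T)=0$ if and only if $T$ contains a fair set.*

*Proof.* The least feasible $z_i$ is $\varphi(y_i,\gamma_i)$, where $\varphi(y,\gamma)=\max\{y-2+2\gamma,\,-y-2\gamma\}$. We have
$$\varphi(y,1)=y,\qquad\varphi(y,0)=-y,\qquad\varphi(y,\gamma)\le|y|.$$
The largest feasible $\sum_Cq_C$ is a number $\operatorname{pen}(\xi)\ge0$, which is zero exactly on valid scenarios. Zero bets thus give $\Phi\le0$. Within a fair set, she can answer every bet so that $\varphi\ge0$ and end in a valid scenario. This forces $\Phi\ge0$.

For the converse, define *good* prefixes of $T$ backwards. A full scenario is good if it is valid. A prefix before a coin is good if its extensions by 0 and by 1 are both good prefixes of $T$. Any other prefix is good if some one-step extension is good. If $T$ contains no fair set, the empty prefix is not good.

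We claim that after a prefix $u$ that is not good, he can make the *remainder* negative on all scenarios of $T$ extending $u$. The remainder is the sum of the later terms $\varphi$ minus $\operatorname{pen}(\xi)$. By backward induction, only a prefix before a coin needs an argument.

By symmetry, assume that the extension by 1 is absent or not good. Extensions by fractional values are never good. As $T$ is finite, there is an $\varepsilon\in(0,1]$ such that he achieves a remainder of at most $-\varepsilon$ after every extension other than 0. He bets $y=\varepsilon/2$. If she plays 0, then $\varphi=-\varepsilon/2$, and he bets zero from then on. Otherwise the remainder is at most $\varepsilon/2-\varepsilon$. This proves the claim, and hence $\operatorname{val}(T)<0$. ∎

**Theorem 2.** *Let $P$ be wild. For instances of $\mathrm{QLP}^{PU}(P)$, it is coNEXP-complete to decide whether a winning strategy exists, and whether $\operatorname{val}(\Xi)\le v$. The second problem remains hard for feasible instances with optimal value in $\{-1,0\}$.*

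*Proof.* Membership is Lemma 1. For hardness, form the betting instance of a program from Lemma 5. Let $v^*$ be its optimal value, $\sigma$ its encoding length, and $K=\pi(\sigma)$. Put $\varepsilon_k=2^{-2^k}$. By Lemmas 1, 6 and 7,
$$v^*=0\ \text{ if }0\in S_s,\qquad v^*\le-\varepsilon_K\ \text{ otherwise}.$$

We amplify this gap using new variables in $[0,1]$. Add $v_K$ to the first existential block and $w_K$ to the last, with the constraint $\Phi+w_K\le0$. For $k=K,\dots,1$, append the quantifiers $\exists m_k\,\forall u_k\,\exists v_{k-1},w_{k-1}$ and the constraints
$$v_{k-1}\ge v_k-u_k,\quad v_{k-1}\ge m_k-1+u_k,\quad w_{k-1}\le m_k+u_k,\quad w_{k-1}\le w_k+1-u_k.$$
Finally require $2w_0\ge v_0$. The $u_k$ have zero columns in $A^\forall$.

By induction on $k$, he wins this part from $(v_k,w_k)$ exactly if $w_k\ge\varepsilon_kv_k$. For necessity, $u_k=0$ forces $m_k\ge\varepsilon_{k-1}v_k$, and $u_k=1$ forces $w_k\ge\varepsilon_{k-1}m_k$. For sufficiency, he plays $m_k=\varepsilon_{k-1}v_k$ and
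$$(v_{k-1},w_{k-1})=(1-u_k)(v_k,m_k)+u_k(m_k,w_k).$$

So $v_K$ extends to a winning strategy exactly if $v^*+\varepsilon_Kv_K\le0$. With the new objective $-v_K$, the optimum is $0$ if $0\in S_s$ and $-1$ otherwise. Fixing $v_K=1$ gives the hardness of feasibility. ∎

**Corollary 1.** *Assume $\mathrm{EXP}\ne\mathrm{NEXP}$, and let $P$ be a rational matrix. Then $\mathrm{QLP}^{PU}(P)$ has a polynomial-time, feasibility-preserving reduction to QLP if and only if $P$ is tame.*

*Proof.* For tame $P$ use Theorem 1. For wild $P$, a reduction would place a coNEXP-hard problem in EXP. ∎

Under the same assumption, the argument also excludes reductions that preserve the optimal value up to an error below $1/2$, and reductions to the bounded quantified integer programs of [4]. The next two results are unconditional.

**Theorem 3.** *Let $P$ be wild. For every $k\ge1$ there is an instance of $\mathrm{QLP}^{PU}(P)$ with $O(k)$ variables and constraints, and coefficients of $O(\log(k+1))$ bits, such that $\operatorname{val}(\Xi_D)<\operatorname{val}(\Xi)$ for all $D\le2^{2^k}$. If $P$ is integer, so is $b^\forall$.*

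*Proof.* In the setting of Lemma 5, compute multiplication by $\mu^{2^j}$ with $O(j)$ gates. Intersect its representation with $e_2+Ie_1$ and translate by $-e_2$. This leaves the single point $\mu^{-2^j}e_1$. End the program with a slide by $Ie_1$. Then $0\in S_s$, so the betting instance has optimal value 0.

If $\operatorname{val}(\Xi_D)=0$, then $\Xi_D$ contains a fair set by Lemma 7. Applying (6) to the input of the last gate gives $|\lambda_s|=\kappa|\mu|^{-2^j}$, where the constant $\kappa>0$ depends only on $P$. Since $\lambda_s\in\frac1D\mathbb Z$, we get $D\ge|\mu|^{2^j}/\kappa$. Take $j=k+O(1)$. ∎

**Theorem 4.** *Let $P$ be an integer matrix. Then $\operatorname{val}(\Xi_1)=\operatorname{val}(\Xi)$ holds for all instances of $\mathrm{QLP}^{PU}(P)$ with integer $b^\forall$ if and only if $P$ is tame and totally unimodular.*

*Proof.* Tameness is necessary by Theorem 3. If $P$ is not totally unimodular, the Hoffman–Kruskal theorem [10, Chap. 19] gives an integer $d$ for which $\{Y\ge0:PY\le d\}$ has a fractional vertex $Y^*$. Take more than $Y_j^*$ copies of each column $j$, and $b^\forall=d$. Then $Y^*$ is a vertex of the image of $\Xi$ under summing the copies, so $\Xi$ has a fractional vertex. An objective $h^\top\xi$ maximized only there violates the equality.

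Conversely, let $P$ be tame and totally unimodular. Its nonzero parallel columns agree up to sign. After merging them, every row has at most two nonzeros. This needs checking only for a block of rank two with at least three columns. Its columns are determined by two independent rows. By total unimodularity, their entries in these rows are, up to sign, $(1,0)$, $(0,1)$ and one of $(1,\pm1)$. So a signed sum of the three columns vanishes, and each row has an even number of nonzeros.

By the Ghouila-Houri criterion [10, Chap. 19], the merged columns can be signed so that all row sums lie in $\{0,\pm1\}$. The constraints then read $Y_j-Y_{j'}\le d$ or $\pm Y_j\le d$, with all $\beta_t=\pm1$. The octagonal case of Lemma 3 now works with $\rho(y)=\lfloor y+\omega\rfloor$ in place of (1), and gives a 1-rounding. Lemma 2 completes the proof. ∎

## 6 Examples

**Budgets.** Consider constraints $\sum_{t\in B_h}\xi_t\le\Gamma_h$. Put two variables in the same *group* if they belong to the same budgets. The pattern is tame exactly if every budget contains at most two groups. Indeed, in that case every block is octagonal. Otherwise, three distinct 0/1 columns have a common entry 1, so their block is not octagonal. They are also linearly independent, because no three vertices of a cube are collinear, so the block is not planar.

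Thus any number of budgets on pairs of groups can be removed in polynomial time. For integer $\Gamma_h$, scenarios in $\{0,\frac12,1\}^n$ suffice by (1). In contrast, the nested budgets
$$Y_1\le\Gamma_1,\qquad Y_1+Y_2\le\Gamma_2,\qquad Y_1+Y_2+Y_3\le\Gamma_3$$
on three group totals form a wild pattern. Theorems 2 and 3 apply when the groups may be interleaved, although the matrix is totally unimodular.

**A cycle with a gain.** For a fixed rational $g$, consider
$$Y_1-Y_2\le d_1,\qquad Y_2-Y_3\le d_2,\qquad Y_3-gY_1\le d_3.$$
For $g\in\{0,\pm1\}$ the matrix is octagonal. For every other $g$ it has rank three, since its determinant is $1-g$. It is then not octagonal, because scaling preserves the product of the absolute coefficient ratios around the cycle. So the reduction exists for $g=1$, while the problem is coNEXP-complete for $g=1.01$.

## 7 Conclusion

For integer variables, the reduction of [4] applies to every universal constraint matrix. For continuous variables it extends to the patterns built from planar and octagonal blocks and, unless EXP = NEXP, to no others. The same boundary separates, unconditionally, exact grids with polynomially many bits from those that can require exponentially many.

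The lower bounds use an unbounded number of stages and a free order of the columns. They do not say that each single instance with a wild matrix is hard, and they do not concern target programs that mix integer and continuous variables. We leave open the classification in which the order of the columns is restricted as well.
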